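# A Nearly Tight Smoothed Analysis of Planar Local Search

Claude

*Autonomous unpublished manuscript*

**Abstract** Local search with radius $\lambda$ approximates many planar packing and covering problems within a factor $1+O(\lambda^{-1/2})$, and Jartoux and Mustafa showed that this is tight in the worst case. We ask whether any such lower bound survives when every weight is perturbed by independent noise of constant size. The Imry–Ma phenomenon of statistical physics suggests that in the plane it cannot.

We prove that it can, up to a factor $\lambda^{o(1)}$. There is an absolute constant $\delta>0$ such that, for every large $\lambda$, some planar graphs of maximum degree 5 with weights in $\{1,\dots,9\}$ have the following property. After i.i.d. noise with any distribution on $[-\delta,\delta]$ is added to the weights, with high probability some $\lambda$-locally optimal independent set misses a fraction $\lambda^{-1/2-o(1)}$ of the optimum. The exponent is best possible for such graphs. The same lower bound follows for weighted independent set, set cover and dominating set with disks, and for weighted hitting set and point packing with pseudodisks, all of bounded ply. The construction hides its local optimum from the noise with a hierarchy of planar error-correcting codes.

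**Keywords** local search · smoothed analysis · planar graphs · random fields

## 1 Introduction

Independent set, hitting set, set cover and dominating set for disks all have approximation schemes based on local search. This line of work began with Chan and Har-Peled [7] and Mustafa and Ray [24]; see [17] for an overview. Independent set in planar graphs is a special case of the first problem, and lower bounds for it transfer to the others. We therefore concentrate on it.

### 1.1 Local search

Let the vertices of a graph have positive weights, and let OPT be the largest weight of an independent set. An independent set $I$ is **$\lambda$-locally optimal** if no independent set $I'$ with $|I\setminus I'|\le\lambda$ is heavier. The usual analysis tolerates bounded weights when the degrees are bounded.

**Theorem A** (after [7,24]). *In a planar graph of maximum degree 5 with weights in $[\frac12,10]$, every $\lambda$-locally optimal independent set has weight at least $(1-O(\lambda^{-1/2}))\,\mathrm{OPT}$.*

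To see this, delete a set $X$ of $O(N/\sqrt\lambda)$ of the $N$ vertices so that all components have at most $\lambda$ vertices [21]. In each component, compare $I$ with an optimal solution from which the neighbours of $X$ have been removed. Summing over the components shows that $I$ is within $O(|X|)$ of $\mathrm{OPT}=\Omega(N)$.

Jartoux and Mustafa [17] proved that the rate $\lambda^{-1/2}$ cannot be improved, even for unit weights. Their graph is a square grid with a sparse set of extra vertices on one side of the bipartition. Swapping sides in an $\ell\times\ell$ square gains about $\ell^2/\sqrt\lambda$ in the interior and loses about $\ell$ along the boundary. Hence no small swap improves the smaller side.

### 1.2 Perturbed weights

Smoothed analysis [25] tests whether a worst-case bound depends on finely tuned inputs. It has been applied to the quality of local optima, for example for the travelling salesman problem [12]. In our setting an adversary chooses a graph and **base weights** $w_u$. Vertex $u$ then receives weight $w_u+\xi_u$, where the **noise** variables $\xi_u$ are i.i.d. and their size does not depend on $\lambda$. *Does noise improve the exponent in Theorem A?* We have not found this question in the literature.

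There is a good reason to expect that it does. The noise changes the gain of an $\ell\times\ell$ swap by an amount of order $\ell$, which is also the order of the boundary loss. So at every scale the noise has a constant chance of paying for the boundary.

This is the argument of Imry and Ma [16], made rigorous by Aizenman and Wehr [2]. On the square grid, arbitrarily weak noise destroys the coexistence of two phases in the Ising model [1,2,10] and in the hard-core model, whose states are independent sets [3]. For general two-dimensional lattice systems with Gaussian noise, Dario, Harel and Peled [9] show that all ground configurations of a large box have nearly the same spatial averages. Nor can one escape by making boundaries more expensive, since the separator theorem forbids this in every planar graph.

## 2 Our results

### 2.1 Theorem A is nearly tight under noise

Noise does not improve the exponent. For a suitable absolute constant $C$, write
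$$\gamma(\lambda)=\lambda^{-1/2}\exp\left(-C\sqrt{\log\lambda\,\log\log\lambda}\right)=\lambda^{-1/2-o(1)}.$$

**Theorem 1.** *There are absolute constants $\delta,\lambda_0>0$ with the following property. For all integers $\lambda\ge\lambda_0$ and $M\ge1$ there is a planar graph with at least $M$ vertices, maximum degree 5 and base weights in $\{1,\dots,9\}$ such that, for i.i.d. noise with any distribution on $[-\delta,\delta]$, with probability at least $1-e^{-M/8}$ some $\lambda$-locally optimal independent set has weight at most $(1-\gamma(\lambda))\,\mathrm{OPT}$.*

The graph does not depend on the noise distribution. The local optimum does depend on the outcome of the noise. The same proof limits searches that accept worsening moves.

**Theorem 2.** *For infinitely many $N$ there is an $N$-vertex planar graph, with degrees, base weights and noise as in Theorem 1, in which the following holds with probability $1-o(1)$. Some independent set $I$ has weight at most $\mathrm{OPT}-N^{1/2-o(1)}$. Moreover, every sequence of independent sets that leads from $I$ to an optimal one by single insertions and deletions contains a set lighter than $I$ by at least $N^{1/2-o(1)}$.*

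**Earlier work and methods.** The closest result in spirit is due to Balasubramanian, Davydova, Lin and Thorngren [5]; see also [26]. They exhibit a two-dimensional classical code whose metastable states at positive temperature are stable under perturbations of the Hamiltonian. Local optimality is a zero-temperature notion, and matching Theorem A requires barriers of almost the largest order that separators allow. We do not use their results.

We do borrow several ideas:

- networks of copy and sum nodes (Forney [14]);
- hierarchical simulation (Gács [15]);
- low-degree tests and sum-checks [4,22];
- geometric layouts of codes by subdivision [20];
- transforming the noise together with the configuration (Ding and Zhuang [11]);
- a scale-by-scale union bound (Fisher, Fröhlich and Spencer [13]).

The main new step is Lemma 5, a superconcentration estimate in the sense of Chatterjee [8]. It shows that in our graphs the noise felt by a large swap is polynomially smaller than the square root of the area involved.

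### 2.2 Algorithmic consequences

For a minimization problem, call a solution $\lambda$-locally optimal if no lighter solution omits at most $\lambda$ of its elements. The **ply** of a family of regions is the largest number of them that share a point.

**Corollary 1.** *Theorem 1 also holds for the weighted versions of the following problems, on instances of ply at most 5 with base weights in $\{1,\dots,10\}$:*

- *independent set of disks and unit-capacity point packing for pseudodisks, with ratio at most $1-\gamma(\lambda)$;*
- *set cover by disks, dominating set of disks and hitting set for pseudodisks, with ratio at least $1+\gamma(\lambda)$.*

*Remark.* The bound on the ply matters. Without it one could supply many copies of each disk, and the best copy would have an almost deterministic weight.

## 3 Proof of Theorem 1

We first sketch the argument. Take two grids of equality constraints joined by a single edge. If the two grids hold different bits, that edge is violated, and no small change repairs it. Noise would destroy this local optimum, so we encode the system repeatedly. Each bit is replaced by a polynomial whose values on a subcube sum to that bit.

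Many polynomials represent the same bit, and a few evaluations reveal nothing about it. As a result, the best representatives of 0 and of 1 collect almost the same noise. Encoding with $t$ variables reduces the effect of the noise exponentially in $t$, while it worsens the trade-off between area and boundary cost only polynomially in $t$.

Throughout, $\delta\le\frac1{10}$ and all implied constants are absolute.

### 3.1 Networks

A **network** $\mathcal N$ is a plane graph with degrees between 1 and 4, in which each edge has a designated end, its **tail**. Each node $v$ has a space $C_v$ of **states**, and a state gives a bit to each edge at $v$. There are two kinds of nodes:

- a **copy node** has the two constant states;
- a **sum node** has degree 3 and the four states of even parity.

A **configuration** is an element $x$ of the $\mathbb F_2$-vector space $\prod_vC_v$, and $|x|$ is the size of its support. An edge is **broken** if its two ends give it different bits, and $\partial x$ is the set of broken edges. Sets are added modulo 2, so $\partial$ is linear. We call $x$ a **solution** if $\partial x=\emptyset$, and write $x\equiv x'$ if $\partial x=\partial x'$.

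**The graph of a network.** The weighted graph $G(\mathcal N)$ has three kinds of vertices.

- Each node $v$ has a clique with one vertex per state. The base weight of a state is 1 plus twice its number of ones.
- Each edge $e$ at $v$ has two adjacent **ports** $u_{v,e,0}$ and $u_{v,e,1}$, of base weights 4 and 2. The first is also adjacent to the states of $v$ that give $e$ the bit 1.
- Each edge $e=vv'$ has two **bonus vertices** $p_{e,0},p_{e,1}$ of base weight 1. The neighbours of $p_{e,i}$ are $u_{v,e,1-i}$ and $u_{v',e,1-i}$.

The degrees are at most 5 and the base weights lie in $\{1,\dots,9\}$. The graph is planar. At a sum node, draw the zero state inside the triangle of the other three; each port $u_{v,e,0}$ then attaches to one side of this triangle. Each edge of $\mathcal N$ becomes two parallel paths.

A configuration $x$ defines an independent set $I(x)$. It consists of the states $x_v$, the ports whose index is the corresponding bit, and $p_{e,i}$ for each unbroken edge $e$ with bit $i$. The state and ports chosen at $v$ have total base weight $1+4\deg v$, whatever $x_v$ is. Let $W_\xi(x)$ be the weight of $I(x)$ under the noise $\xi$, and let $F(\xi)=\max_xW_\xi(x)$.

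**Lemma 1.** *Given an independent set $I$, let $x_I$ give each node its state in $I$, or the zero state if it has none. Then $I$ has weight at most $W_\xi(x_I)$. In particular $\mathrm{OPT}=F(\xi)$.*

*Proof.* Insert the missing zero states, which have no neighbours outside their cliques. Then insert each missing port of $I(x_I)$ and delete its neighbours. This gains at least $4-2-1-3\delta$ for index 0, and at least $2-1-2\delta$ for index 1. Finally insert the missing bonus vertices. □

**Moving the noise.** Let $\xi_v$ collect the noise on the states and ports of $v$, and on the bonus vertices of the edges with tail $v$. A configuration $a$ permutes the coordinates of each $\xi_v$: it adds $a_v$ to the states, and adds the corresponding bit of $a_v$ to the indices of the ports and bonus vertices. Call the result $\xi^a$. This is a group action, and it preserves the law of $\xi$.

The terms of $W_{\xi^a}(x+a)$ and $W_\xi(x)$ agree, except that each edge of $\partial a$ gains or loses a bonus vertex. Hence
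$$W_{\xi^a}(x+a)\ge W_\xi(x)-2|\partial a|, \tag{1}$$
$$W_{\xi^a}(x+a)\ge W_\xi(x)+0.9\,|\partial a|\qquad\text{if }\partial a\subseteq\partial x. \tag{2}$$
By (1), $F(\xi^z)=F(\xi)$ for every solution $z$. Changing one $\xi_v$ changes $F$ by $O(\delta)$.

**Lemma 2.** *If $x$ and $x'$ differ at no more than $\lambda$ nodes, they are joined by a sequence of single-node changes along which $W_\xi\ge\min\{W_\xi(x),W_\xi(x')\}-O(\sqrt\lambda)$.*

*Proof.* Suppose they differ at $k\ge2$ nodes. By the planar separator theorem and the degree bound, these nodes split into two parts of size at most $2k/3$, joined by $O(\sqrt k)$ edges. Let $x^1$ and $x^2$ arise from $x$ by switching the first part and the second part respectively. Then
$$W_\xi(x^1)+W_\xi(x^2)\ge W_\xi(x)+W_\xi(x')-O(\sqrt k).$$
Pass through the heavier of $x^1,x^2$, and recurse on both steps. The losses form a geometric series. □

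### 3.2 Encoding a network

Fix $t\ge1$. Let $q$ be the least power of two with $q\ge8t$, let $\mathbb F=\mathbb F_q$, and let $n=q^t$. Let $\mathcal P$ be the space of polynomials on $\mathbb F^t$ of degree at most 2 in each variable. A nonzero member of $\mathcal P$ vanishes on at most a fraction $2t/q\le\frac14$ of the points. With $\operatorname{tr}\colon\mathbb F\to\mathbb F_2$ the trace, put
$$\ell(P)=\operatorname{tr}\sum_{y\in\{0,1\}^t}P(y),$$
and fix $P^\circ\in\mathcal P$ with $\ell(P^\circ)=1$.

We need a low-degree test of the standard kind [4], and include a proof. Given $T\colon\mathbb F^i\to\mathbb F$, call an axis-parallel line **bad** if $T$ is not a polynomial of degree at most 2 on it. Let $B(T)$ be the number of bad lines divided by $q^{i-1}$.

**Lemma 3.** *If $1\le i\le t$ and $B(T)\le\frac1{10}(1-2/q)^i$, then $T$ agrees with a polynomial of degree at most 2 in each variable outside a fraction $B(T)$ of the points.*

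*Proof.* Write $B=B(T)$. If $i=1$ then $B=0$. For $i>1$, slice along the last coordinate. The three best slices have $B$-value at most $B/(1-2/q)\le4B/3$, so induction applies to them. Interpolate the three resulting polynomials to a polynomial $P$. The fraction $\mu$ of points where $T\ne P$ is at most $4B+B\le\frac12$.

On a line that is not bad, $T-P$ is zero or has at most two roots. So on such a line the variance of the indicator of $T\neq P$ is at most $2/q$ times its mean. The Efron–Stein inequality gives
$$\mu/2\le\mu(1-\mu)\le B/4+2t\mu/q\le B/4+\mu/4,$$
and so $\mu\le B$. □

**The equations.** Choose a basis of each $C_v$. A configuration of $\mathcal N$ is then a list of bits $x_k$, one or two per node. An edge $e$ is broken exactly when $\sum_{k\in K_e}x_k=1$, for a set $K_e$ of at most four bits belonging to its ends.

Introduce **tables** $\mathbb F^t\to\mathbb F$: a table $T_k$ for each bit, and tables $R_{e,0},\dots,R_{e,t}$ for each edge. Impose two kinds of equations.

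- *Line equations.* On each axis-parallel line of each table, every entry equals the value interpolated from three fixed entries of that line.
- *Edge equations.* For all edges $e$, all $y\in\mathbb F^t$ and $1\le i\le t$,
$$R_{e,t}(y)=\sum_{k\in K_e}T_k(y),\qquad R_{e,i-1}(y)=R_{e,i}(y|_{y_i=0})+R_{e,i}(y|_{y_i=1}),\qquad \operatorname{tr}R_{e,0}(y)=0.$$

Each equation involves at most five entries, and each entry occurs in $q^{O(1)}$ equations. Tables $(T_k)$ extend to an assignment satisfying all equations exactly when they lie in $\mathcal P$ and the bits $\ell(T_k)$ form a solution of $\mathcal N$. The extension is then unique.

**The network $\mathcal N'$.** Write all entries and equations in binary, using a basis of $\mathbb F$ over $\mathbb F_2$. Represent each binary variable by a path of copy nodes, one per occurrence, and call the first node its **root**. Represent an equation $z_1+\dots+z_s=0$ by a chain of $s-2$ sum nodes. We ensure $s\ge3$ by dropping empty equations and adding $z_1+z_1$ where necessary.

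Draw a small disc around each node of $\mathcal N$. Place $T_k$ and its line equations in the disc of the node that owns the bit $k$. Place the tables and equations of an edge $e$ in the disc of its tail. Edges between two discs run side by side along an edge of $\mathcal N$. Outside the discs, subdivide each of them by copy nodes into a path of length $n$.

Inside a disc, draw the $q^{O(1)}n$ edges as segments in general position. Replace each crossing by the usual planar crossover [23], which has three copy nodes and three sum nodes. From inputs $a,b$ it computes $c=a+b$ and outputs $b+c$ and $a+c$.

The result is a network $\mathcal N'$. View networks as metric spaces whose edges are closed unit segments. Let $\pi\colon\mathcal N'\to\mathcal N$ collapse each disc to its node, and map each subdivided path linearly onto its edge.

An assignment $\mathbf T$ of the tables gives a configuration $\iota(\mathbf T)$, obtained by propagating values and partial sums from the roots. The map $\iota$ is linear. The configuration $\iota(\mathbf T)$ has one broken edge for each failing binary equation, located at that equation's last sum node.

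For $P\in\mathcal P$ and a configuration $a$ of $\mathcal N$, let $\operatorname{Enc}_P(a)$ be $\iota$ applied to $T_k=a_kP$ and $R_{e,i}=0$. This is bilinear in $(a,P)$. Write $\operatorname{Enc}=\operatorname{Enc}_{P^\circ}$. The **children** of a copy node are the $n\log_2q$ roots of its table; they are again copy nodes.

**Lemma 4.**

(a) *The map $\pi$ is $(1/n)$-Lipschitz and maps each edge into an edge. At most $q^{O(1)}n^2$ edges have an image that meets a given edge.*

(b) *Each linear function of the state of a node $u$ in $\operatorname{Enc}_P(a)$ is a sum of at most ten terms $a_k\varphi(P(y))$. Here $\varphi\colon\mathbb F\to\mathbb F_2$ is linear, and the bit $k$ belongs to a node within distance 1 of $\pi(u)$.*

(c) *$\partial\operatorname{Enc}_P(a)=\sum_{e\in\partial a}\operatorname{ch}_P(e)$, where $\operatorname{ch}_P(e)$ is a set of at most $qn$ edges that $\pi$ maps to the tail of $e$.*

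(d) *If $\ell(P)=0$, then $\operatorname{Enc}_P(a)\equiv b$ for some $b$ whose support $\pi$ maps into $\partial a$.*

(e) *Every configuration $x'$ of $\mathcal N'$ satisfies $x'\equiv\operatorname{Enc}(x)+b$ for some $x$ and $b$ with $|\partial x|\le q^{O(1)}|\partial x'|/n$ and $|b|\le q^{O(1)}n^2|\partial x'|$.*

(f) *If $x'\equiv\operatorname{Enc}(a)$, there is an $x\equiv a$ such that every copy node in the support of $x$ has at least $n/2$ children in the support of $x'$.*

*Proof.* Part (a) holds because a disc contains $q^{O(1)}n^2$ crossings. For (b), the value on an edge depends on at most five entries, and a crossover combines two edges. For (c), the only equations that can fail are $R_{e,t}(y)=\sum T_k(y)$ with $e\in\partial a$.

For (d), the tables $a_kP$ extend to a satisfying assignment, in which $R_{e,i}=0$ unless $e\in\partial a$. Add the corresponding solution to $\operatorname{Enc}_P(a)$.

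For (e), read tables $\mathbf T$ from the roots of $x'$. A binary equation holds unless there is a broken edge on its chain, on the paths of its variables, or on the connections between them, including the crossovers that these pass through. So at most $q^{O(1)}|\partial x'|$ equations fail. Likewise, if no broken edge is mapped within distance 1 of a point $p$, then the equations placed at $p$ hold and $x'=\iota(\mathbf T)$ on $\pi^{-1}(p)$.

Let $P_k\in\mathcal P$ be closest to $T_k$, and put $x_k=\ell(P_k)$. Fix an edge $e$. Suppose that at most $n/q^5$ equations fail among the edge equations of $e$ and the line equations of the tables occurring in them. By Lemma 3, each of these tables agrees with a member of $\mathcal P$ outside a fraction $q^{-4}$ of the points. In particular it does so outside a fraction $q^{-3}$ of any hyperplane $y_i=0$ or $y_i=1$.

These polynomials therefore satisfy each edge equation for more than half of the points $y$. So they satisfy the first two identically. The polynomial of $R_{e,0}$ is then the constant $\sum_{k\in K_e}\sum_{y\in\{0,1\}^t}P_k(y)$, and it has trace zero. Thus $e\notin\partial x$. Each equation is counted for at most four edges, which proves the bound on $|\partial x|$.

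The polynomials $P_k+x_kP^\circ$ lie in $\ker\ell$, so they define a solution $z$ of $\mathcal N'$. Put $b=x'+\operatorname{Enc}(x)+z$. Suppose that no broken edge is mapped within distance 3 of $p$. Then all equations within distance 2 of $p$ hold. For the tables within distance 1 of $p$, this forces $T_k=P_k$ and $\sum_{k\in K_e}x_k=0$, and makes the tables $R_{e,i}$ equal to those of $z$. Hence $b$ vanishes on $\pi^{-1}(p)$, and (a) bounds $|b|$.

For (f), write $x'=\operatorname{Enc}(a)+z'$ with $z'$ a solution. The tables of $z'$ satisfy all equations. So the tables $T_k$ of $x'$ lie in $\mathcal P$, and $x_k=\ell(T_k)$ defines an $x\equiv a$. If $x_k=1$ then $T_k\ne0$, so $T_k$ has at least $3n/4$ nonzero entries. □

### 3.3 Construction of $G$

Let $J$ be a large integer, and let $L$ be an integer to be fixed in Lemma 7. The network $\mathcal N_J$ consists of two $L\times L$ grids of copy nodes, with an edge $e^*$ joining a corner of one to a corner of the other. For $j=J,\dots,1$, let $\mathcal N_{j-1}$ be the encoding of $\mathcal N_j$ with $t=j$, and denote its parameters by $q_j,n_j,\mathcal P_j$. Our graph is $G=G(\mathcal N_0)$.

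Put $r_j=n_1\cdots n_j$ and $r_0=1$. We write
$$X\lesssim_jY\quad\text{for}\quad X\le(j+2)^{O(j+1)}\,Y.$$
This notation absorbs powers of $n_{j+1}$ and of $q_1\cdots q_{j+1}$. It does not absorb $2^{j^2}$.

We call the iterates of $\pi$ **projections**, and write $\operatorname{Enc}^j$ for the $j$-fold encoding. Two facts follow from Lemma 4(a,b).

- **(P1)** The number of nodes of $\mathcal N_0$ that project to within distance 2 of a given edge of $\mathcal N_j$ is $\lesssim_jr_j^2$.
- **(P2)** Encode a configuration $a$ of $\mathcal N_j$ repeatedly, with any polynomials. The support of the result projects to within distance $1+1/n_j+1/(n_jn_{j-1})+\dots\le2$ of the support of $a$.

A **level-$j$ flip** is a configuration $\operatorname{Enc}^j(\omega)$, where $\omega$ is a nonzero configuration of $\mathcal N_j$ supported on one node. A flip lives in a region of about $r_j^2$ nodes, so the Imry–Ma estimate of the noise it feels is $\delta r_j$. The true value is much smaller.

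**Lemma 5.** *There are numbers $\beta_j=O(\delta r_j2^{-j^2/50})$ such that, for every $m\ge1$ and every sum $a$ of at most $m$ distinct level-$j$ flips,*
$$\mathbb P\big(|F(\xi^a)-F(\xi)|>\beta_jm\big)\le2e^{-3m}.$$

*Proof.* Write $a=\sum_ka^{(k)}$ with $a^{(k)}=\operatorname{Enc}^j(\omega_k)$, and put $i=\lfloor j/2\rfloor$.

**Step 1: each flip has many representatives.** Let $\Gamma=\mathcal P_1\otimes\dots\otimes\mathcal P_i$, with tensor products over $\mathbb F_2$, and let $\bar\ell=\ell\otimes\dots\otimes\ell$. Define a linear map $\Theta_k$ on $\Gamma$ by
$$\Theta_k(P_1\otimes\dots\otimes P_i)=\operatorname{Enc}_{P_1}\cdots\operatorname{Enc}_{P_i}(\omega_k'),\qquad\text{where }\omega_k'=\operatorname{Enc}^{j-i}(\omega_k).$$
Then $a^{(k)}$ is the image of a tensor with $\bar\ell=1$.

Let $Y_k$ be the set of nodes of $\mathcal N_0$ that project to within distance 2 of the support of $\omega_k$ in $\mathcal N_j$. Let $Z_k$ be the set of those that project to within distance 2 of $\partial\omega'_k$ in $\mathcal N_i$. By (P2), the image of $\Theta_k$ is supported in $Y_k$. Each node lies in $O(1)$ of the sets $Y_k$. Lemma 4(c) gives $|\partial\omega_k'|\lesssim_jr_j/r_i$, so by (P1),
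$$|Y_k|\lesssim_jr_j^2,\qquad |Z_k|\lesssim_jr_jr_i.$$

We claim that *every member of $\Theta_k(\ker\bar\ell)$ is a solution plus a configuration supported in $Z_k$.* The kernel is spanned by pure tensors with some factor $P_l\in\ker\ell$. For such a tensor, apply Lemma 4(d) at stage $l$. By Lemma 4(c), the broken edges at that stage project into $\partial\omega_k'$, and the remaining encodings preserve $\equiv$. Now (P2) gives the claim.

**Step 2: few nodes do not determine $\bar\ell$.** Put $d=\max\{1,\,2^{i(i+1)/2}10^{-i}\}$. We claim that *$\bar\ell$ is not a sum of fewer than $d$ functionals, each of which is a linear function of the state of one node in $\Theta_k(\cdot)$.*

Let $\mathcal M_l\subset\mathcal P_l$ be the space of multilinear polynomials. A functional $\chi$ on $\Gamma$ defines a bilinear form on $\bigotimes_l\mathcal M_l$ by $(\otimes f_l,\otimes g_l)\mapsto\chi(\otimes f_lg_l)$. We compare ranks over $\mathbb F_2$.

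Multilinear polynomials correspond bijectively to functions on $\{0,1\}^l$. So the form $\ell(fg)$ is nondegenerate, of rank $2^l\log_2q_l$. A form $\varphi(f(y)g(y))$ has rank at most $\log_2q_l$.

Ranks multiply under tensor products, so $\bar\ell$ has rank $2^{i(i+1)/2}\prod_l\log_2q_l$. By Lemma 4(b), each single-node functional has rank at most $10^i\prod_l\log_2q_l$. Rank is subadditive, and the claim follows.

Choose $A$ with $r_j^2\le A\lesssim_jr_j^2$ that bounds all $|Y_k|$ and $|Z_k|$. Put $\eta=\max\{d^{-1/3},\max_k|Z_k|/A\}\le1$. Since $i(i+1)/2\ge(j^2-1)/8$ and $r_i/r_j\le2^{-j^2}$,
$$\sqrt{\eta A}\lesssim_jr_j2^{-j^2/48},\qquad\text{and hence}\qquad\sqrt{\eta A}=O(r_j2^{-j^2/50}). \tag{3}$$

**Step 3: entropy inequalities.** We recall some standard facts [6]. Let $\mathbb E_S$ average over $(\xi_v)_{v\in S}$. For a probability density $f$, let $\operatorname{Ent}_Sf=\mathbb E[f\log(f/\mathbb E_Sf)]$ and $\operatorname{Ent}f=\mathbb E[f\log f]$. Then
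$$\operatorname{Ent}_Sf\le\operatorname{Ent}f,\qquad\operatorname{Ent}_Sf\le\sum_{v\in S}\operatorname{Ent}_vf,\qquad\|\sqrt f-\mathbb E_v\sqrt f\|_2^2\le\operatorname{Ent}_vf. \tag{4}$$
Suppose that changing one $\xi_v$ changes a function $H$ by $O(\delta)$. Then, given the noise outside $S$, the variable $H-\mathbb E_SH$ is subgaussian with variance $O(\delta^2|S|)$. The variational formula for entropy gives
$$\mathbb E[f(H-\mathbb E_SH)]=O\big(\delta\sqrt{|S|\operatorname{Ent}_Sf}\big),\qquad\mathbb E[f(H-\mathbb E_SH)^2]=O\big(\delta^2|S|(1+\operatorname{Ent}_Sf)\big). \tag{5}$$

Write $H^b(\xi)=H(\xi^b)$, and let $\Delta=F^a-F$. Suppose that the event $\{\Delta>\beta m\}$ has probability greater than $e^{-3m}$, and let $f_*$ be its normalized indicator. Then $\operatorname{Ent}f_*\le3m$, and $f_*$ is invariant under the action of solutions. We will show that
$$\mathbb E[f_*\Delta]=O(\delta m\sqrt{\eta A}).$$
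This forces $\beta=O(\delta\sqrt{\eta A})$. Since $\Delta^a=-\Delta$, the law of $\Delta$ is symmetric, and the lemma then follows from (3).

**Step 4: smoothing the density.** Let $Y=\bigcup Y_k$ and $Z=\bigcup Z_k$, and put
$$f_s=\exp\Big(s\sum_{v\in Y}(\mathbb E_v-\mathrm{Id})\Big)\,\mathbb E_Zf_*.$$
Jensen's inequality gives $\operatorname{Ent}f_0\le3m$ and $\frac d{ds}\operatorname{Ent}f_s\le-\sum_{v\in Y}\operatorname{Ent}_vf_s$. So for some $s\in(0,\eta]$, the density $f=f_s$ satisfies $\sum_{v\in Y}\operatorname{Ent}_vf\le3m/\eta$. Setting $I_k=\sum_{v\in Y_k}\operatorname{Ent}_vf$, we get
$$\sum_kI_k=O(m/\eta). \tag{6}$$

The density $f$ is the average of $\mathbb E_Sf_*$ over a random set $S$. This set contains $Z$, and contains each other node of $Y$ with probability $1-e^{-s}\le\eta$. Its expected size is at most $2m\eta A$. Hence (5) gives
$$\mathbb E[f_*\Delta]-\mathbb E[f\Delta]=O(\delta m\sqrt{\eta A}). \tag{7}$$

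The operators $\mathbb E_v$ commute with the action. So $f$ is invariant under solutions, and it does not depend on the noise in $Z$. By Step 1, it is invariant under $\Theta_k(\ker\bar\ell)$ for every $k$.

**Step 5: one flip hardly changes $f$.** For each node $v$, choose an orthonormal basis of the square-integrable functions of $\xi_v$ that contains the constant 1 and consists of eigenfunctions of the action of $C_v$. Expand $g=\sqrt f$ in the product basis.

Under $\Theta_k(\tau)$, a basis function is multiplied by $(-1)^{\chi(\tau)}$. Here $\chi$ is a sum of single-node functionals, one for each nonconstant factor in $Y_k$. By the invariance just proved, only $\chi=0$ and $\chi=\bar\ell$ occur in $g$. The flip $a^{(k)}$ fixes the terms of the first kind and negates those of the second. By Step 2, the latter have at least $d$ nonconstant factors in $Y_k$. So by (4),
$$\|g^{a^{(k)}}-g\|_2^2\le\frac4d\sum_{v\in Y_k}\|g-\mathbb E_vg\|_2^2\le\frac{4I_k}d. \tag{8}$$

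Let $F_k=F^{a^{(1)}+\dots+a^{(k-1)}}$ and $H_k=F_k-\mathbb E_{Y_k}F_k$. Since $a^{(k)}$ is supported in $Y_k$, we have $\Delta=\sum_k(H_k^{a^{(k)}}-H_k)$. By the Cauchy–Schwarz inequality,
$$\mathbb E[f\Delta]=\sum_k\mathbb E\big[(f^{a^{(k)}}-f)H_k\big]\le\sum_k\|g^{a^{(k)}}-g\|_2\,\|(g^{a^{(k)}}+g)H_k\|_2.$$
The action preserves $\operatorname{Ent}_{Y_k}$. So by (4) and (5), the last factor is $O(\delta\sqrt{A(1+I_k)})$. Using (8), (6) and $d\ge\eta^{-3}$,
$$\mathbb E[f\Delta]\le O\big(\delta\sqrt{A/d}\big)\sum_k(1+I_k)=O(\delta m\sqrt{\eta A}).$$
Together with (7), this proves the required bound. □

### 3.4 Expansions

We now decompose an arbitrary configuration into flips. Let $\theta$ be the configuration of $\mathcal N_J$ that is 1 on one grid and 0 on the other, and let $\alpha=\operatorname{Enc}^J(\theta)$. Put $c_j=r_j/(j+2)^{C_1(j+1)}$, with $C_1$ fixed in Lemma 6.

There are three kinds of **atoms**. Each has a level, a value (a configuration of $\mathcal N_0$), a boundary (a set of edges of the networks $\mathcal N_0,\dots,\mathcal N_J$) and a cost.

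| Atom | Level | Value | Boundary | Cost |
|---|---|---|---|---|
| a flip $\operatorname{Enc}^j(\omega)$ | $j$ | the flip | $\partial\omega$ | $c_j$ if $j<J$, and $c_J/L$ if $j=J$ |
| an edge $e$ of $\mathcal N_j$, $j\ge1$ | $j$ | $0$ | $\{e\}\cup\operatorname{ch}_{P^\circ}(e)$ | $c_j$ |
| the **twist** | $J$ | $\alpha$ | $\{e^*\}$ | $c_J$ |

The value, boundary and cost of a set of atoms are the corresponding sums. An **expansion** of a configuration $x$ of $\mathcal N_0$ is a set of atoms with boundary $\partial x$.

If the boundary of a set of atoms lies in $\mathcal N_0$, then the set is an expansion of its own value. To see this, push all edges down to $\mathcal N_0$ by iterating $\operatorname{ch}_{P^\circ}$. By Lemma 4(c), this linear map sends the boundary of each atom to $\partial$ of its value.

Two atoms are **linked** if their boundaries share an edge. Connectivity of sets of atoms refers to this relation.

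**Lemma 6.** *Let $C_1$ be large enough, and fix a cheapest expansion $\mathcal E(x)$ of each $x$.*

(a) $\operatorname{cost}\mathcal E(x)\le|\partial x|$.

(b) *Let $\mathcal E$ be an expansion of $x$, and let $\mathcal C$ be a connected component of some set of atoms containing $\mathcal E$. Let $\Sigma$ be the union of the boundaries of the atoms of $\mathcal C$. Then $\mathcal C\cap\mathcal E$ is an expansion of its value $a$, and $\partial a=\partial x\cap\Sigma$. If $\mathcal E=\mathcal E(x)$, then also $\operatorname{cost}(\mathcal C\cap\mathcal E)\le|\partial a|$.*

*Proof.* (a) Starting from $x_0=x$, Lemma 4(e) gives $x_j\equiv\operatorname{Enc}(x_{j+1})+b_j$ for $j<J$. Both $|\partial x_j|$ and $|b_j|$ are $\lesssim_j|\partial x|/r_j$, and the first bound also holds for $j=J$.

Let $b_J$ be supported on the nodes where $x_J$ takes the minority value of its grid. A set $S$ of at most half the nodes of a grid has at least $|S|/L$ outgoing edges. So $|b_J|\le L|\partial x_J|$. Also $x_J+b_J$ is equivalent to $0$ or to $\theta$, and the second case requires $\partial x_J\ne\emptyset$.

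Take one flip for each node in the support of each $b_j$, the edges of $\partial x_j$ for all $j\ge1$, and the twist in the second case. The boundaries telescope to $\partial x$. For $C_1$ large enough, independently of $L$, the atoms of level $j$ cost at most $2^{-j-1}|\partial x|$ in total.

(b) Atoms of $\mathcal E\setminus\mathcal C$ have boundaries disjoint from $\Sigma$. So $\mathcal C\cap\mathcal E$ has boundary $\partial x\cap\Sigma$. If $\mathcal E$ is a cheapest expansion of $x$, then $\mathcal C\cap\mathcal E$ is a cheapest expansion of $a$, since otherwise we could exchange it for a cheaper one. Now apply (a). □

A **step** is a configuration $\omega$ that is either a level-0 flip or $\alpha$. It has a standard expansion $\mathcal W(\omega)$. For a flip, this is the flip itself. For $\alpha$, it is the twist together with the edges of $\partial\operatorname{Enc}^{J-j}(\theta)$ for $1\le j\le J$. By Lemma 4(c), there is a number $D$, independent of $L$, such that
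$$r_J\le D\lesssim_Jr_J\qquad\text{and}\qquad\operatorname{cost}\mathcal W(\omega)+|\partial\omega|\le D\quad\text{for every step }\omega.$$

**Lemma 7.** *One can choose $L\lesssim_J1$ so that every expansion of $0$ containing the twist has cost at least $JD$.*

*Proof.* Mark all nodes of $\mathcal N_J$, and recursively mark the children of marked nodes. The flips of such an expansion sum to a configuration equivalent to $\alpha$. Every configuration equivalent to $\theta$ has $L^2$ nonzero nodes. So, applying Lemma 4(f) $J$ times, the sum of the flips is nonzero on at least $L^2r_J/2^J$ marked nodes.

By (P2), a level-$j$ flip is nonzero on $\lesssim_jr_j$ marked nodes. It costs at least $c_j/L$. Hence $Lr_J\lesssim_J$ the cost of the expansion, with an implied constant independent of $L$. Take $L=(J+2)^{C_2(J+1)}$ for a large integer $C_2$. □

A **cluster** is a connected set of atoms that contains the twist. Call $\xi$ **typical** if
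$$|F(\xi^a)-F(\xi)|\le\tfrac1{10}\operatorname{cost}\mathcal C$$
whenever $\mathcal C$ is a cluster and $a$ is the value of a subset of $\mathcal C$.

**Lemma 8.** *If $\delta$ is a small enough absolute constant, then $\xi$ is typical with probability at least $1-e^{-J}$.*

*Proof.* Fix an integer $h\ge1$, put $s=2^hc_J$, and consider clusters $\mathcal C$ with cost in $[s/2,s)$.

**Shadows.** The shadow of a flip $\operatorname{Enc}^l(\omega)$ is the union of the edges of $\partial\omega$. The shadow of an edge atom is that edge. Shadows are connected and have length at most 4. Linked atoms have levels differing by at most 1, and their shadows intersect once projected to a common level.

For $j<J$, let $S_j\subseteq\mathcal N_j$ be the union of the projected shadows of the atoms of $\mathcal C$ of level at most $j$. Let $U_j$ be the set of edges that meet $S_j$. Let $U_J$ be the set of all edges of $\mathcal N_J$. We claim that
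$$|U_j|\lesssim_js/r_j\qquad(0\le j\le J). \tag{9}$$

For $j=J$, this holds because $L\lesssim_J1$ and $s\ge c_J$. For $j<J$, Lemma 4(a) bounds the length of $S_j$ by
$$\sum_{l\le j}\frac s{c_l}\cdot\frac{4r_l}{r_j}\lesssim_j\frac s{r_j}.$$
A chain of links from an atom of level below $j$ to the twist passes through level $j$. So each component of $S_j$ contains a whole edge. Such a component, if its length is $\rho\ge1$, contains at most $\rho+1$ nodes and therefore meets at most $8\rho$ edges. This proves (9).

**Counting.** The image of each edge of $U_j$ meets an edge of $U_{j+1}$. So by Lemma 4(a), once $U_{j+1}$ is known, $U_j$ is a subset of a known set of $\lesssim_js/r_j$ edges. The level-$j$ flips of $\mathcal C$ sit at ends of edges of $U_j$.

Given a subset of $\mathcal C$, let $a_{\ge j}$ be the value of its atoms of level at least $j$, with $a_{\ge J+1}=0$. For a large constant $C_3$, put
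$$m_j=s\sum_{l=j}^J\frac{(l+2)^{C_3(l+1)}}{r_l}.$$
Over all these clusters and subsets, the pair $(a_{\ge j+1},a_{\ge j})$ takes at most $e^{m_j}$ values. Its difference is a sum of at most $m_j$ distinct level-$j$ flips, where for $j=J$ we write $\alpha$ as a sum of level-$J$ flips.

We also have $m_j\ge2^hJ$. Consecutive terms of the sum have ratio $(l+3)^{O(1)}/n_{l+1}$, which tends to 0, so $m_j\lesssim_js/r_j$.

**The union bound.** The action preserves the law of $\xi$, so Lemma 5 applies to each pair. Outside an event of probability at most $\sum_h\sum_j2e^{-2m_j}\le e^{-J}$, we obtain for all clusters and subsets
$$|F(\xi^a)-F(\xi)|\le\sum_j\beta_jm_j\le O(\delta s)\sum_{j\ge0}(j+2)^{O(j+1)}2^{-j^2/50}=O(\delta s).$$
For small $\delta$ this is at most $s/20$. □

### 3.5 The bad local optimum

Call $x$ **twisted** if $\mathcal E(x)$ contains the twist. The next lemma shows that twisted configurations are suboptimal, and that untwisting one requires a much larger loss.

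**Lemma 9.** *Let $\xi$ be typical and $J\ge50$.*

(a) *If $x$ is twisted, then $W_\xi(x)\le F(\xi)-c_J/2$.*

(b) *Let $\omega$ be a step. If the twist lies in an odd number of the sets $\mathcal E(x)$, $\mathcal E(x+\omega)$ and $\mathcal W(\omega)$, then $W_\xi(x)\le F(\xi)-JD/3$.*

*Proof.* Let $\mathcal C$ be the component of the twist in $\mathcal E(x)$ for (a), and in the union of the three sets for (b). Let $a$ be the value of $\mathcal C\cap\mathcal E(x)$. By Lemma 6, $\partial a\subseteq\partial x$. So (2) and typicality give
$$W_\xi(x)\le F(\xi^a)-0.9\,|\partial a|\le F(\xi)+0.1\operatorname{cost}\mathcal C-0.9\,|\partial a|. \tag{10}$$

In case (a), we have $|\partial a|\ge\operatorname{cost}\mathcal C\ge c_J$, and the claim follows.

In case (b), let $a'$ and $a''$ be the values of $\mathcal C\cap\mathcal E(x+\omega)$ and $\mathcal C\cap\mathcal W(\omega)$. By Lemma 6, $\partial a+\partial a'+\partial a''=0$ and $\partial a''\subseteq\partial\omega$. The symmetric difference of the three intersections is therefore an expansion of $0$, and it contains the twist. Lemma 7 gives $\operatorname{cost}\mathcal C\ge JD$.

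On the other hand,
$$\operatorname{cost}\mathcal C\le|\partial a|+|\partial a'|+\operatorname{cost}\mathcal W(\omega)\le2|\partial a|+D.$$
Hence $|\partial a|\ge0.49\operatorname{cost}\mathcal C$, and (10) gives the claim. □

**A good twisted configuration.** With probability at least $1-2e^{-J}$, both $\xi$ and $\xi^\alpha$ are typical. Assume this, and let $x^*$ maximize $W_{\xi^\alpha}$. We apply Lemma 9 to $\xi^\alpha$. By (a), $x^*$ is not twisted. Then by (b) with $\omega=\alpha$, the configuration $x^*+\alpha$ must be twisted. Two applications of (1) give
$$W_\xi(x^*+\alpha)\ge F(\xi^\alpha)-2D\ge F(\xi)-4D.$$

**Local search stays twisted.** Let $\lambda\le r_J^2$. Starting from $x^*+\alpha$, keep increasing $W_\xi$ by changes of at most $\lambda$ nodes. By Lemma 2, each change can be carried out one node at a time while
$$W_\xi\ge F(\xi)-4D-O(r_J)>F(\xi)-JD/3,$$
provided $J$ is large. By Lemma 9(b), the configuration stays twisted throughout.

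The process ends at a twisted $x$ that no change of at most $\lambda$ nodes improves. If an independent set $I'$ omits at most $\lambda$ vertices of $I(x)$, then $x_{I'}$ differs from $x$ at no more than $\lambda$ nodes. So by Lemma 1, $I(x)$ is $\lambda$-locally optimal. By Lemma 9(a), its weight is at most $\mathrm{OPT}-c_J/2$.

**Setting parameters.** Given a large $\lambda$, take the least $J$ with $r_J^2\ge\lambda$. Then $r_J\le n_J\sqrt\lambda\lesssim_J\sqrt\lambda$. Since $\log r_J=\Theta(J^2\log J)$,
$$(J+2)^{O(J+1)}=\exp\left(O\big(\sqrt{\log\lambda\,\log\log\lambda}\big)\right).$$
By (P1), $G$ has $N\lesssim_JL^2r_J^2\lesssim_Jr_J^2$ vertices. Its total weight is at most $10N$. For $C$ large enough, the deficit $c_J/2$ is therefore at least $2\gamma(\lambda)\cdot10N$.

Finally, take $M$ disjoint copies of $G$. Each has such a local optimum with probability at least $3/4$, independently. By Hoeffding's inequality, at least half of them do with probability at least $1-e^{-M/8}$. Use these local optima, and optimal solutions in the other copies. The union is $\lambda$-locally optimal, because an improving move must improve some copy. Its deficit is at least $\gamma(\lambda)$ times the total weight of all vertices. This proves Theorem 1. □

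*Proof of Theorem 2.* Take one copy of $G$ and let $I=I(x^*+\alpha)$. By Lemma 9(a), its deficit is at least $c_J/2$. Along a sequence of insertions and deletions, the configurations of Lemma 1 change one node at a time. The first is twisted, and the last is optimal and hence not twisted. By Lemmas 1 and 9(b), some set in the sequence has weight at most $\mathrm{OPT}-JD/3$, whereas $I$ has weight at least $\mathrm{OPT}-4D$. Both $c_J$ and $D$ are at least $r_J^{1-o(1)}\ge N^{1/2-o(1)}$. □

## 4 Algorithmic consequences

We prove Corollary 1 by realizing the graph of Theorem 1 geometrically, much as in [17].

**Vertex cover.** The complement of a $5\lambda$-locally optimal independent set is a $\lambda$-locally optimal vertex cover. Indeed, inserting $\lambda$ vertices into an independent set forces at most $5\lambda$ deletions. The deficit above was measured against the total weight. So, after increasing $C$, this cover has weight at least $1+\gamma(\lambda)$ times the minimum.

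**Independent set and set cover for disks.** By Koebe's theorem [19], our graph is the contact graph of a family of closed disks with disjoint interiors. This family has ply 2, and its pairwise disjoint subfamilies are the independent sets. The subfamilies that cover all points of tangency are the vertex covers.

**Dominating set of disks.** Add a tiny disk of base weight 10 around each point of tangency. In any dominating set, a tiny disk can be replaced by one of its two neighbours, which is lighter under every outcome of the noise. The dominating sets without tiny disks are the vertex covers.

**Hitting set and point packing for pseudodisks.** Take a straight-line drawing in general position, with the vertices as weighted points. Shorten each edge slightly at both ends. Then thicken all edges by the same small disk, so that each region contains exactly its two endpoints among the points. Minkowski sums of disjoint convex sets with a fixed disk are pseudodisks [18], and the ply is at most 5. The hitting sets are the vertex covers. The point sets that meet each region at most once are the independent sets. □

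## 5 Perspectives and open questions

Our results show that bad local optima exist. They do not say that a particular starting rule reaches one. They also use a small constant $\delta$ and non-uniform base weights. The weights confine violations to the edges of the network, which makes the symmetry behind (1) and (2) exact.

**Question 1.** Does Theorem 1 hold when all base weights equal 1?

**Question 2.** Is a loss such as the factor $\lambda^{o(1)}$ necessary, or does the bound $\Omega(\lambda^{-1/2})$ of [17] survive constant noise exactly?

**Question 3.** Our encoding protects linear constraints. Can it protect arbitrary ones, and so show that planar independent set remains hard for all algorithms under noise of constant size?
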